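# Nearly Root-NT Inference on Estimated Groups in Stationary Dynamic Panels without Group Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Wald test of linear hypotheses on the average coefficients of groups that are estimated from the full sample of a panel. Units are independent. Each follows its own unknown stationary, geometrically ergodic Markov process with a regular transition density and stretched-exponential tails. Lagged dependent variables, unit effects and non-Gaussian errors are allowed, and no group separation is assumed. Suppose that each estimated group holds a fixed fraction of the units and that $T$ lies between a sufficiently large power of $\log N$ and a power of $N$. Then the distribution of the statistic given the estimated groups converges in probability to a $\chi^2$ law. The associated confidence sets shrink at the rate $1/\sqrt{NT}$ up to a power of $\log N$, which is optimal apart from that factor. The result covers clusterwise regression and two-step KMeans, with any number of random starts and a bounded, data-driven number of groups. For globally minimized two-step KMeans with a fixed number of groups, a variant keeps the correct unconditional size and matches the oracle when the groups are separated.

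## 1. Introduction

Latent group models summarize coefficient heterogeneity by sorting the units of a panel into a few groups. When the groups are far apart, the sorting is asymptotically exact and can be ignored. Otherwise units are sorted partly on their errors. The group estimates then carry a bias of order $1/\sqrt T$, while their standard errors are of order $1/\sqrt{NT}$.

Akgün and Okui (2025) formulate hypotheses on the groups that were actually estimated and test them conditionally on those groups. Their tests are exact for fixed regressors and Gaussian errors of known variance. Outside that case, their theory holds $N$ fixed. They leave open the case of growing $N$, the power of the tests, and a data-driven number of groups. All three of their applications are dynamic, and two have many more units than periods.

The question behind these problems is whether the main benefit of grouping survives without separation. Can one pool many short, dependent, non-Gaussian time series and learn the coefficients of the estimated groups with nearly the precision of $NT$ observations? A normal approximation to the unit-specific estimates does not settle this. Its error is a power of $1/T$ and does not average out over units.

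We show that the answer is yes for a nonparametric class of stationary dynamic panels (Assumption 1), provided that no estimated group is a vanishing fraction of the sample. There are three results.

1. The law of a unit's full-sample regression statistics is a known signed mixture of their laws in shorter samples. The total variation error is smaller than every power of $N$, even when $T$ is only a large power of $\log N$ (Theorem 1).
2. The selection bias in a shorter sample can be estimated from the periods that follow it, and Theorem 1 carries these estimates over to the full sample. The resulting Wald statistic is asymptotically $\chi^2$ given the estimated groups. It detects deviations of order $1/\sqrt{NT}$ up to a logarithmic factor (Theorem 2).
3. For globally minimized two-step KMeans with a fixed number of groups, the logarithmic factor can be removed under separation while unconditional size is preserved (Theorem 3).

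The method leaves the clustering unchanged and adds no random noise. The results are asymptotic, and the powers of $\log N$ are not optimized. They do not cover time effects, cross-sectional dependence, unit roots, or discrete regressors other than the constant.

### Relation to the literature

**Latent group structure.** The estimators we study go back to Lin and Ng (2012) and Bonhomme and Manresa (2015); see also Su, Shi and Phillips (2016). The usual distribution theory for group-specific coefficients assumes separation. Patton and Weller (2023) dispense with it by splitting the sample over time. Splitting is simpler than our method if one accepts groups formed from part of the sample. Section 3.2 explains why it does not give the same precision for the full-sample groups.

**Selective conditional inference.** Gao, Bien and Witten (2024) and Chen and Witten (2023) develop conditional tests after clustering Gaussian data. Chen and Gao (2026) treat unknown covariance, and Neufeld, Perry and Witten (2026) review the area. The panel tests of Akgün and Okui (2025) and Wan, Sun and Xu (2025) rest on exact or approximate normality of the unit-specific statistics. We make no such approximation. Our conditional guarantee is weaker in one respect: it holds outside a set of partitions of vanishing total probability, whereas the exact Gaussian results hold for every partition.

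**Bias correction.** The closest rate result is that of Chen, Lei, Sudijono, Sun and Xie (2025). They estimate the expected total mean of units selected by thresholds at a nearly parametric rate, for Gaussian estimates with known variances. They also study their estimator for means of i.i.d. non-Gaussian data. Ignatiadis, Saha, Sun and Muralidharan (2023) avoid normality by holding out one i.i.d. replicate, and their risk bound contains a term for the lost replicate.

We remove the analogous term by extrapolation, an idea familiar from Cook and Stefanski (1994) and Dhaene and Jochmans (2015). Nodes at perfect squares are used in a similar way by Špalek (2008). The proof of Theorem 1 combines the spectral method of Nagaev (1957) with conditioning in the style of Götze and Hipp (1983).

Section 2 gives the setting and Section 3 the estimators. Sections 4 and 5 treat tests and confidence sets, Section 6 treats separated groups, and Section 7 concludes. Proofs are in the appendices.

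*Notation:* We write $\ell=\log N$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c$ and $C$ denote positive constants that do not depend on $i$, $N$ or $T$. Limits are taken as $N\to\infty$ along arbitrary sequences of models that satisfy the assumptions with fixed constants and dimensions. The results are therefore uniform over such models.

## 2. Settings

### 2.1. Dynamic panel models and the null hypothesis

We observe vectors $W_{it}\in\mathbb R^J$ for $i=1,\dots,N$ and $t=1-p,\dots,T$, where $p\ge1$. The outcome $Y_{it}$ is the first coordinate of $W_{it}$. The regressor $X_{it}\in\mathbb R^K$ is a fixed list of variables chosen from the constant, the other coordinates of $W_{it}$, and the coordinates of its $p$ lags. The coefficient $B_i$ is defined by

$$Y_{it}=X_{it}'B_i+\varepsilon_{it},\qquad E[X_{it}\varepsilon_{it}]=0 .$$

A unit effect is the coefficient on the constant. Let $Q_i=E[X_{it}X_{it}']$, let $\Gamma_i$ be the long-run variance of $X_{it}\varepsilon_{it}$, and let $\xi_{it}=(W_{it},\dots,W_{i,t-p+1})$.

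**Assumption 1.** Units are independent, and each $(W_{it})_t$ is a stationary Markov process of order $p$ with the following properties.

(a) There is a function $V_i\ge1$ with $EV_i(\xi_{i0})\le C$ such that, for all $|\varphi|\le V_i$, all $x$ and all $t\geq 0$,
$$|E[\varphi(\xi_{it})\mid\xi_{i0}=x]-E\varphi(\xi_{i0})|\le Ce^{-ct}V_i(x).$$

(b) $\Pr(\|W_{it}\|>x)\le C\exp(-x^c)$ for all $x>0$.

(c) The transition density exists and is at most $C$. There is a ball of radius $c$, with center of norm at most $C$, such that the density is at least $c$ when the current value and its $p$ lags lie in the ball. With probability at least $c$, $p$ given consecutive observations lie in the ball.

(d) The eigenvalues of $Q_i$ and $\Gamma_i$ are at least $c$.

The transition laws are unknown and may all differ. Nothing is assumed about the number of distinct $B_i$ or the distances between them.

Let $\hat\gamma=(\hat g_1,\dots,\hat g_N)$ be an estimated partition into $\hat G$ groups of sizes $N_g$. The parameters and the null hypothesis are

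$$\theta_g=\frac1{N_g}\sum_{i:\hat g_i=g}B_i,\qquad H_0:R\theta=r,$$

where $\theta$ stacks the $\theta_g$ and $R$ has full row rank $q$. This is the two-step parameter of Akgün and Okui (2025). It also equals their clusterwise regression parameter under their common-design normalization. If an estimated group lies inside one true group, $\theta_g$ is the coefficient of that true group.

### 2.2. Example

Let each unit follow its own VAR($p$), with coefficients in a common compact subset of the stable region. Let the innovations be i.i.d. over time with the tails in (b). Suppose that their densities are bounded above, and bounded away from zero on each bounded set, uniformly in $i$. Then (a)–(c) hold; part (a) follows from the drift and minorization bounds of Meyn and Tweedie (1994). This includes stationary regressions on a lagged outcome and controls, with feedback and skewed errors.

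## 3. Estimators

### 3.1. Group assignment

Collect the distinct first and second moments in

$$Z_{it}=\big(W_{it},\ \mathrm{vech}\,W_{it}W_{it}',\ \mathrm{vec}\,W_{it}W_{i,t-1}',\dots,\mathrm{vec}\,W_{it}W_{i,t-p}'\big)\in\mathbb R^d .$$

The *summary* of the first $n$ periods is

$$S_i(n)=\big(\bar Z_i(n),\xi_{i0},\xi_{in}\big),\qquad \bar Z_i(n)=\frac1n\sum_{t=1}^nZ_{it}.$$

Each nonconstant full-sample second moment of $(Y_{it},X_{it})$ is an entry of $\bar Z_i(T)$ plus $1/T$ times a polynomial of degree at most two in $(\xi_{i0},\xi_{iT})$. These formulas define polynomial maps $\mathsf Q$ and $\mathsf H$ with

$$\mathsf Q(S_i(T))=\frac1T\sum_{t=1}^TX_{it}X_{it}',\qquad \mathsf H(S_i(T))=\frac1T\sum_{t=1}^TX_{it}Y_{it}.$$

We apply the same maps to $S_i(n)$, so the end effects keep the divisor $T$.

Fix integers $D$ and $\bar G$. A *rule* is a map from summaries to $\{1,\dots,\bar G\}$ whose value is determined by the signs of at most $D$ polynomials of degree at most $D$. Let $\mathcal F$ be the class of rules. Let $\mathcal D$ be the $\sigma$-field generated by all the $S_i(T)$, all observations dated $t\le T/8$, and random seeds independent of the data.

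**Assumption 2.** $\hat g_i=\hat f(S_i(T))$, where $\hat G\le\bar G$ and $\hat f\in\mathcal F$ are $\mathcal D$-measurable and $\hat f$ takes values in $\{1,\dots,\hat G\}$.

Panel clusterwise regression (PCR) assigns a unit to the center with the smallest residual sum of squares. These comparisons are polynomial in the summary, with or without the within transformation. Two-step KMeans (TSK) assigns the least squares estimate $\mathsf Q^{-1}\mathsf H$ to the nearest center. Its comparisons become polynomial after multiplication by $\det\mathsf Q$.

In both cases the centers and objective values depend only on the summaries and seeds. Assumption 2 therefore permits choosing the best of many starts and choosing $\hat G$ by an information criterion.

### 3.2. Extrapolated hold-out estimator

Consider first a Gaussian location model with unit variance, equal numbers of units at $B_i=\pm1/\sqrt T$, and groups formed from the sign of the mean of $n$ periods. For large $N$, the average coefficient in the upper group is close to $\{2\Phi(\sqrt{n/T})-1\}/\sqrt T$.

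Holding out $h$ periods moves this target by order $h/T^{3/2}$ and gives a standard error of order $1/\sqrt{Nh}$. The best choice of $h$ leaves an error of order $N^{-1/3}T^{-1/2}$ for the full-sample groups. We use several splits to cancel the movement of the target.

Choose a block length $b$, and set $k=\lceil\ell\rceil$ and $h=(2k+1)b$. Define

$$n_j=T-j^2h\quad(0\le j\le k),\qquad \lambda_j=\frac{2(-1)^{j-1}(k!)^2}{(k-j)!\,(k+j)!}\quad(1\le j\le k).$$

Equivalently, $\lambda_j=\prod_{s\le k,\,s\ne j}s^2/(s^2-j^2)$. These are the Lagrange weights that extrapolate from $n_1,\dots,n_k$ to $T$. They satisfy $|\lambda_j|\le2$ and $\lambda_1\ge1$.

Put $S_{ij}=S_i(n_j)$, $\hat Q_{ij}=\mathsf Q(S_{ij})$ and $\hat B_{ij}=\hat Q_{ij}^{-1}\mathsf H(S_{ij})$. Reclassify each shortened series with the full-sample rule, $\hat g_{ij}=\hat f(S_{ij})$. The clustering algorithm is not run again.

For $j\ge1$, we estimate $B_i$ afresh from the separated blocks

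$$I_{js}=\{n_j+(2s-1)b+1,\dots,n_j+2sb\},\qquad s=1,\dots,k.$$

Start at $\beta_0=\hat B_{ij}$, iterate

$$\beta_s=\beta_{s-1}+\hat Q_{ij}^{-1}\frac1{|I_{js}|}\sum_{t\in I_{js}}X_{it}(Y_{it}-X_{it}'\beta_{s-1}),\tag{1}$$

and set $\check B_{ij}=\beta_k$. The iteration removes the finite-sample bias that dynamic regressors cause in least squares. With $\Delta_{ij}=\check B_{ij}-\hat B_{ij}$, our estimator is

$$\check\theta_g=\frac1{N_g}\sum_{i=1}^N\Big[\mathbf 1\{\hat g_i=g\}\hat B_{i0}+\sum_{j=1}^k\lambda_j\mathbf 1\{\hat g_{ij}=g\}\Delta_{ij}\Big].\tag{2}$$

The first term gives the usual mean group estimator, and the second corrects it. Inverses of singular matrices may be defined arbitrarily.

## 4. Test Statistics

### 4.1. The Wald statistic

Let $\hat\Omega$ be block diagonal with blocks

$$\hat\Omega_g=\frac1{N_g^2}\sum_{i=1}^N\sum_{j=1}^k\lambda_j^2\,\mathbf 1\{\hat g_{ij}=g\}\Delta_{ij}\Delta_{ij}'.$$

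We reject $H_0$ when

$$\mathcal W(r)=(R\check\theta-r)'(R\hat\Omega R')^{-1}(R\check\theta-r)$$

exceeds the quantile $\chi^2_{q,1-\alpha}$.

### 4.2. Asymptotic analysis

**Assumption 3.** $T\le N^C$ and $\ell^A\le b\le T/\ell^A$, where $A$ is a sufficiently large constant. The required size of $A$ depends only on the dimensions and the other constants in the assumptions.

With $b=\lfloor T/\ell^A\rfloor$, it suffices that $T\ge2\ell^{2A}$. Thus $N$ may grow exponentially in a power of $T$. If $N$ and $T$ are polynomially related, $b=\lfloor T^{1-\epsilon}\rfloor$ is admissible for any $\epsilon\in(0,1)$ and requires no knowledge of $A$.

**Theorem 1.** *Under Assumptions 1 and 3, for every $a>0$,*

$$\max_i\ \sup_{|\chi|\le1}\Big|E\chi(S_i(T))-\sum_{j=1}^k\lambda_jE\chi(S_i(n_j))\Big|=O(N^{-a}),$$

*where the supremum is over all Borel functions bounded by one.*

The weights do not depend on the law of the unit, and $\chi$ may be discontinuous. This is what allows the theorem to be applied to group assignments.

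Fix $c_0>0$ and let $\mathcal E=\{\min_{g\le\hat G}N_g\ge c_0N\}$. This event is observable.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $R$ be $\mathcal D$-measurable.*

*(a) With $F_q$ the $\chi^2_q$ distribution function,*

$$\mathbf 1_{\mathcal E}\,\sup_x\big|\Pr\big(\mathcal W(R\theta)\le x\mid\mathcal D\big)-F_q(x)\big|\to_p0 .$$

*(b) If $b=\lfloor T/\ell^A\rfloor$, then*

$$\mathbf 1_{\mathcal E}\big(\|\check\theta-\theta\|+\|\hat\Omega\|^{1/2}\big)=o_p\Big(\frac{(\log N)^A}{\sqrt{NT}}\Big).$$

The partition is $\mathcal D$-measurable. By (a), the selective Type I error therefore converges to $\alpha$ in probability on $\mathcal E$. By (b), when $\|R\|\le1$, the probability that $\mathcal E$ occurs and the test misses a deviation $\|R\theta-r\|\ge\ell^A/\sqrt{NT}$ tends to zero.

**Remark 1.** The hypothesis may be chosen after inspecting all the unit-specific regressions. For example, one may test the pair of estimated groups that look most alike.

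## 5. Selective Confidence Sets

Inverting the test gives the ellipsoid $\{r:\mathcal W(r)\le\chi^2_{q,1-\alpha}\}$. On $\mathcal E$, Theorem 2 shows that its coverage of $R\theta$ given $\hat\gamma$ converges in probability to $1-\alpha$. For $\|R\|\le1$ and $b=\lfloor T/\ell^A\rfloor$, its diameter on $\mathcal E$ is $o_p(\ell^A/\sqrt{NT})$.

Only the logarithmic factor can be improved. Let all units follow the same Gaussian AR(1), with coefficient $\rho_0=0$ or $\rho_1=\epsilon/\sqrt{NT}$. Every $\theta_g$ then equals that coefficient, whatever the partition. The Kullback–Leibler divergence between the two laws is $O(\epsilon^2)$. By Pinsker's inequality, a set with coverage $1-\alpha$ under both laws contains both values with probability at least $1-2\alpha-O(\epsilon)$. For $\alpha<1/2$, its diameter cannot be $o_p(1/\sqrt{NT})$.

## 6. Extension: No Loss under Separation

Fix $G$, and let $\hat\gamma$ globally minimize the KMeans criterion for the least squares estimates $\hat B_{i0}$. Number the groups in order of first appearance. Take $b=\lfloor T/\ell^A\rfloor$ and $\delta=\ell^A/\sqrt T$.

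Compute least squares estimates from the first $b$ periods only. Let $\mathcal C$ be the event that they form $G$ sets of at least $c_0N$ units, with distances at most $\delta$ within sets and at least $\ell\delta$ between sets.

Let $\tilde B_i$ be the output of (1) started from the estimate and regressor moment matrix of the first $b$ periods. Use the blocks $\{2sb+1,\dots,(2s+1)b\}$ for $s<k$, and the long block $\{2kb+1,\dots,T\}$ for $s=k$. On $\mathcal C$, set

$$\theta^*_g=\frac1{N_g}\sum_{i:\hat g_i=g}\tilde B_i,\qquad \Omega^*_g=\frac b{TN_g^2}\sum_{i:\hat g_i=g}\Delta_{i1}\Delta_{i1}'.$$

Off $\mathcal C$, set $(\theta^*,\Omega^*)=(\check\theta,\hat\Omega)$. Let $\mathcal W^*$ be the corresponding Wald statistic.

**Theorem 3.** *In this setting, let Assumptions 1 and 3 hold, let $T\ge\ell^{4A}$, and let $R$ be nonrandom.*

*(a) $\Pr(\mathcal E\cap\{\mathcal W^*(R\theta)>\chi^2_{q,1-\alpha}\})-\alpha\Pr(\mathcal E)\to0$.*

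*(b) Suppose also that the $B_i$ take $G$ values, each shared by at least $c_0N$ units, at mutual distances at least $2\ell\delta$. Then $\hat\gamma$ is the true partition with probability tending to one, and*

$$\theta^*_g-\theta_g=\frac1{N_gT}\sum_{i:\hat g_i=g}\sum_{t=1}^TQ_i^{-1}X_{it}\varepsilon_{it}+o_p\big((NT)^{-1/2}\big).$$

The leading term in (b) is that of the bias-corrected mean group estimator with known groups.

## 7. Conclusion

In stationary dynamic panels satisfying Assumption 1, the average coefficients of large full-sample groups can be learned at the pooled rate up to logarithms. Neither separation nor normality is needed. Grouped time effects remain open, because they make the assignment rule depend on $T$ parameters per group. The finite-sample choice of $b$ and $k$ also remains to be studied.

# Appendices

## A. Lemmas

A quantity is *negligible* if it is $O(N^{-a})$ for every $a$, uniformly over units, windows, rules and bounded test functions. An event is *overwhelming* if its complement has negligible probability.

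The letter $L$ denotes a factor $C\ell^C$ that may change from line to line and **whose exponent does not depend on $A$**. Put

$$\eta=(b/T)^{1/2}+b^{-1/2}\le2\ell^{-A/2}.$$

We take $A$ so large that $L\sqrt\eta\to0$ for each of the finitely many factors $L$ below. Note that $T-n_k\le Lb\le T/2$. We drop the index $i$ when discussing one unit and write $\mu=EZ_t$.

Assumption 1(a) gives geometric $\beta$-mixing. We use two consequences.

**(M)** Take at most $T$ time intervals separated by at least $\ell^2$ periods. The joint law of the data on these intervals is within negligible total variation distance of the product of the marginals.

**(C)** For an interval $I$ of length at most $T$, $\|\sum_{t\in I}(Z_t-\mu)\|\le L\sqrt{|I|}$ with overwhelming probability. The same holds for $X_tX_t'-Q$ and $X_t\varepsilon_t$.

To obtain (C), choose $\kappa=\ell^C$ so that $\|Z_t\|\le\kappa$ is overwhelming, and truncate at $\kappa$. This changes the mean negligibly. Split $I$ into $\lceil\ell^2\rceil+p+1$ residue classes, and apply (M) and Hoeffding's inequality to each.

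All moments of $Z_t$ are bounded and $T\le N^C$. Hence events of negligible probability contribute negligibly to any fixed moment of these sums.

**Lemma A.1.** *Let $t_0=\lfloor T/4\rfloor$ and $\nu=\lceil T/\ell^3\rceil$. There are vectors $U$ and $U^\circ$, depending only on the data up to $t_0$ and on independent auxiliary randomness, such that:*

*(i) $\sum_{t=1}^{t_0}Z_t=U+U^\circ$ with overwhelming probability;*

*(ii) $U$ is a sum of $\nu$ independent uniform vectors on a fixed cube $[-c,c]^d$;*

*(iii) $U$ is independent of $\big(U^\circ,(W_t)_{t\le T/8},(\xi_t)_{t\ge t_0}\big)$.*

*Proof.* Let $w$ be the center of the ball in Assumption 1(c). Consider a stretch of $m=d(2p+1)$ periods. Let $\Psi$ be the sum of those $Z_t$ that involve an observation in the stretch.

Write $W_t=w+y_t$ inside the stretch, and first set the $p$ observations on either side equal to $w$. Then $\Psi$ is an affine function, with determinant one, of

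$$\Psi_0(y)=\Big(\sum y_t,\ \mathrm{vech}\sum y_ty_t',\ \mathrm{vec}\sum y_ty_{t-1}',\dots,\mathrm{vec}\sum y_ty_{t-p}'\Big).$$

On sequences supported on $p+1$ consecutive periods, the coordinates of $\Psi_0$ involve disjoint nonempty sets of nonconstant monomials. No nontrivial linear combination of them is constant. The directional derivatives of $\Psi_0$ over any open set of such sequences therefore span $\mathbb R^d$.

Choose $d$ small sequences that supply $d$ independent derivatives, and concatenate them with $p$ zeros after each. Since $\Psi_0$ is additive over the pieces, its Jacobian has rank $d$ at the resulting point $y^*$. This point does not depend on $w$, and we may take each $w+y_t^*$ in the interior of the ball.

The map $\Psi$ is quadratic with bounded coefficients. Apply the inverse function theorem to $d$ coordinates with a nonzero minor, and integrate over the others. It follows that the image under $\Psi$ of Lebesgue measure near $y^*$ dominates a fixed multiple of Lebesgue measure on a cube of fixed size. This remains true whenever the $2p$ neighboring observations are within a small fixed distance of $w$. Call the stretch *good* in that case. By Assumption 1(c), a stretch is good with probability at least $c$.

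Given all other observations, the density of the stretch is a product of $m+p$ transition densities divided by a normalizer of at most $C^p$. For a good stretch, it is bounded below near $w+y^*$. The conditional law of $\Psi$ is thus a mixture that gives a fixed positive weight to a uniform law on a translate of $[-c,c]^d$.

Place at least $cT/\ell^2$ stretches in $(T/8,t_0-p]$, separated by $\ell^2+2p$ periods. Given the observations outside them, they are independent by the Markov property. Generate each good $\Psi$ by tossing a coin to select the mixture component. By (M) and a binomial tail bound, the uniform component is selected at least $\nu$ times with overwhelming probability.

Let $U$ be the sum of the first $\nu$ centered uniform draws, and let $U^\circ$ be the rest of the sum. If there are too few draws, complete $U$ with new ones and set $U^\circ=0$. These $\nu$ draws are independent of the outside observations, the coins and all other draws. Finally, the construction can be attached to the given data by sampling it from its conditional law given the data up to $t_0$. ∎

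We need four elementary properties of $U$.

- By Hoeffding's inequality, $\|U\|\le\sqrt T$ with overwhelming probability.
- Each coordinate of $U$ has a unimodal density bounded by $C/\sqrt\nu$. Hence $U/\sqrt T$ has density at most $L$.
- For the same reason, $x\mapsto E\chi(x+U)$ is $L/\sqrt T$-Lipschitz whenever $|\chi|\le1$.
- For $T/2\le n\le T$, the modulus of the characteristic function of $\sqrt T\,U/n$ has negligible integral over $\|u\|>\ell^3$. This follows from $|\sin x/x|\le e^{-x^2/6}$ for $|x|\le\pi$ and $|\sin x/x|\le1/|x|$ otherwise.

We next truncate the estimation errors. Let $Q_{js}$ and $M_{js}$ be the means of $X_tX_t'$ and $X_t\varepsilon_t$ over $I_{js}$.

Set $x_j=\hat B_j-B$ if $\mathsf Q(S_j)$ and $\mathsf H(S_j)$ are within $L/\sqrt T$ of $Q$ and $QB$, and $x_j=0$ otherwise. Thus $x_j$ is one and the same function of $S_j$ for all $j$, and $\|x_j\|\le L/\sqrt T$.

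For $j\geq1$, set $e_j=\check B_j-B$ if the same condition holds and, in addition, $\|Q_{js}-Q\|+\|M_{js}\|\le L/\sqrt b$ for all $s$. Set $e_j=0$ otherwise. By (C) and Assumption 1(b), the thresholds can be chosen so that, with overwhelming probability, no truncation occurs for any unit.

**Lemma A.2.** *Fix $j\ge1$. Then $\|e_j\|\le L/\sqrt b$, and $e_j=Q^{-1}M_{jk}+O(L/b)$ with overwhelming probability. If $|\chi|\le1$ depends only on the data up to $n_j$, then $E[\chi e_j]$ is negligible and*

$$bE[\chi e_je_j']=E[\chi]\,Q^{-1}\Gamma Q^{-1}+O(L\eta).\tag{3}$$

*Proof.* The recursion reads

$$\beta_s-B=(I-\hat Q_j^{-1}Q_{js})(\beta_{s-1}-B)+\hat Q_j^{-1}M_{js}.$$

When no truncation occurs, the first matrix has norm at most $L/\sqrt b\le1/\ell$. The two pathwise claims follow.

By (M), we may treat the past and the $k$ blocks as independent. Condition on the past and on each block passing its truncation test. The blocks remain independent, and the means of $Q_{js}$ and $M_{js}$ differ negligibly from $Q$ and $0$. Each step thus multiplies the conditional mean of $\beta_s-B$ by a matrix of norm at most $1/\ell$ and adds a negligible term. Since $\ell^{-k}$ is negligible, so is $E[\chi e_j]$.

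Finally, geometric mixing gives $bE[M_{jk}M_{jk}']=\Gamma+O(1/b)$. Together with (M) and the expansion of $e_j$, this proves (3). ∎

Let $\mathcal G_i$ be generated by $S_i(T)$, the states $\xi_{in_1},\dots,\xi_{in_k}$, and the observations of unit $i$ dated $t\le T/8$. Define the $\mathcal G_i$-measurable summary $\tilde S_{ij}=(\bar Z_i(T),\xi_{i0},\xi_{in_j})$.

**Lemma A.3.** *For $j\ge1$ and every $f\in\mathcal F$,*

$$\Pr\big(f(S_{ij})\ne f(\tilde S_{ij})\big)\le L\eta,\qquad E\big\|E[e_{ij}\mid\mathcal G_i]\big\|^2\le L\eta/b .$$

*Proof.* Put $U^+=U^\circ+\sum_{t=t_0+1}^TZ_t$. Then $T\bar Z(T)=U+U^+$ with overwhelming probability.

By (C), $\sqrt T\|\bar Z(n_j)-\bar Z(T)\|\le L\sqrt{b/T}$ with overwhelming probability. Fix $(\xi_0,\xi_{n_j})$. If the labels differ, one of the polynomials defining $f$ is not identically zero in its first argument and vanishes on the segment between the two means. So $U/\sqrt T$ lies within $L\eta$ of the zero set of one of at most $D$ nonzero polynomials, and these polynomials are independent of $U$.

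For a nonzero polynomial of degree at most $D$ and $\epsilon\le1$, the $\epsilon$-neighborhood of its zero set meets the unit ball in volume at most $C\epsilon$ (Wongkew, 1993). The first claim follows from the tail and density bounds for $U/\sqrt T$.

For the second claim, let $y$ be $Q^{-1}M_{jk}$ truncated at $L/\sqrt b$. Write a $\mathcal G_i$-measurable variable bounded by one as $\chi(T\bar Z(T),\zeta)$, where $\zeta$ collects the other generators. Integrating out $U$ shows that $E[y\chi]$ differs negligibly from $E[y\tilde\chi(U^+,\zeta)]$, where $\tilde\chi$ is bounded and $L/\sqrt T$-Lipschitz in its first argument.

Let $\Theta=\sum_{t=n_j+1}^{n_j+h}(Z_t-\mu)$. The pair $(U^+-\Theta,\zeta)$ does not involve observations dated in $(n_j,n_j+h-p]$. Hence $E[y\tilde\chi(U^+-\Theta,\zeta)]$ is negligible by (M). Restoring $\Theta$ costs at most

$$(L/\sqrt T)\,E[\|y\|\|\Theta\|]\le L/\sqrt T.$$

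Take $\chi$ to be the sign of each coordinate of $E[y\mid\mathcal G_i]$ in turn. With Lemma A.2, this gives

$$E\|E[e_j\mid\mathcal G_i]\|\le L/\sqrt T+L/b=L\eta/\sqrt b.$$

Multiplying by the bound $\|e_j\|\le L/\sqrt b$ finishes the proof. ∎

**Lemma A.4.** *Let $y_i(f)$ be a function of the data of unit $i$ and of the labels that $f$ gives to at most $2k+1$ points determined by those data. If $|y_i(f)|\le\bar y$ and $Ey_i(f)^2\le\sigma^2$ for all $i$ and $f$, then*

$$E\sup_{f\in\mathcal F}\Big|\sum_i\{y_i(f)-Ey_i(f)\}\Big|\le L\big(\sigma\sqrt N+\bar yN^{1/4}\big).$$

*Proof.* Polynomials of degree at most $D$ form a vector space of fixed dimension. By Sauer's lemma, $\mathcal F$ labels $N(2k+1)$ points in at most $N^C$ ways. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the left side by

$$C\sqrt\ell\,\Big\{E\sup_f\sum_iy_i(f)^2\Big\}^{1/2}.$$

The same bound applied to $y_i(f)^2$ gives $E\sup_f\sum_iy_i(f)^2\le N\sigma^2+C\bar y^2\sqrt{N\ell}$. The suprema are measurable after completion, because $\mathcal F$ is a finite union of Borel families with Euclidean parameters. ∎

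## B. Proof of Theorem 1

Fix a unit and $|\chi|\le1$. We construct a real function $F$ on $[1/2,1]$ such that, for all integers $T/2\le n\le T$ and $m\ge0$,

$$E\chi(S(n))-F(n/T)\ \text{ is negligible},\qquad |F^{(m)}|\le m!\,L^{m+1}.\tag{4}$$

**Step 1: reduction to low frequencies.** Let $\tilde Z_t=Z_t\mathbf 1\{\|Z_t\|\le\kappa\}$ and $\tilde\mu=E\tilde Z_t$. Define

$$\chi_0(z,x,x')=\chi(\tilde\mu+z/\sqrt T,x,x')\,\mathbf 1\{\|z\|\le L\}.$$

By (C), the cutoff can be chosen so that $E\chi(S(n))$ differs negligibly from $E\chi_0(\sqrt T(\bar Z(n)-\tilde\mu),\xi_0,\xi_n)$. The transform $\hat\chi_0(u,x,x')=\int e^{-\mathrm iu'z}\chi_0(z,x,x')\,dz$ is bounded by $L$.

By Lemma A.1, the first argument of $\chi_0$ equals, with overwhelming probability, $\sqrt T\,U/n$ plus a remainder. The remainder and $(\xi_0,\xi_n)$ are jointly independent of $U$. Apply Fourier inversion conditionally on them. Frequencies $\|u\|>\ell^3$ contribute negligibly. On the other frequencies, return to the original sum and replace $Z_t$ by $\tilde Z_t$. Up to a negligible error,

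$$E\chi(S(n))=\frac1{(2\pi)^d}\int_{\|u\|\le\ell^3}E\Big[\hat\chi_0(u,\xi_0,\xi_n)\exp\Big\{\frac{\mathrm i\sqrt T}n\,u'\sum_{t=1}^n(\tilde Z_t-\tilde\mu)\Big\}\Big]du .\tag{5}$$

**Step 2: spectral decomposition.** On complex functions with norm $\sup|\varphi|/V$, define

$$P_v\varphi(x)=E\big[e^{\mathrm iv'(\tilde Z_1-\tilde\mu)}\varphi(\xi_1)\mid\xi_0=x\big],\qquad v\in\mathbb C^d.$$

This family is analytic in $v$, and $\|P_v-P_0\|\le C\kappa\|v\|$ when $\kappa\|v\|\le1$. Let $\Pi_0\varphi=E\varphi(\xi_0)$. Assumption 1(a) gives

$$(z-P_0)^{-1}=\frac{\Pi_0}{z-1}+\sum_{n\ge0}z^{-n-1}(P_0^n-\Pi_0).$$

For a small fixed $\epsilon$, this is uniformly bounded on $\{|z|\ge1-2\epsilon,\ |z-1|\ge\epsilon\}$. By a Neumann series, the same holds for $P_v$ when $\|v\|\le c/\kappa$.

Integrate the resolvent over the two boundary circles. This gives an analytic rank-one projection $\Pi_v$ and an analytic eigenvalue $\rho(v)$ with

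$$\|\Pi_v\|\le C,\qquad|\rho(v)-1|\le\epsilon,\qquad\|P_v^n-\rho(v)^n\Pi_v\|\le C(1-2\epsilon)^n.\tag{6}$$

We have $\rho(0)=1$ and $\nabla\rho(0)=\mathrm iE(\tilde Z_1-\tilde\mu)=0$. The Schwarz lemma therefore gives $|\log\rho(v)|\le C\kappa^2\|v\|^2$. For real $v$, we have $\|P_v^n\|\le\|P_0^n\|\le C$, so $|\rho(v)|\le1$.

**Step 3: continuation in the sample length.** For $\|u\|\le\ell^3$ and complex $\tau$ within $1/4$ of $[1/2,1]$, put

$$v(\tau)=\frac u{\tau\sqrt T},\qquad\Lambda_u(\tau)=\tau T\log\rho(v(\tau)).$$

Since $T\ge\ell^{2A}$, we have $\|v(\tau)\|\le c/\kappa$. Thus $\Lambda_u$ is analytic and bounded by $L$. By Cauchy's estimate, $|\Lambda_u'|\le L$ within $1/8$ of the segment. On the segment, $\mathrm{Re}\,\Lambda_u\le0$. It follows that $|e^{\Lambda_u}|\le e$ within $1/L$ of the segment.

Let $\varpi$ be the law of $\xi_0$, and define

$$F_0(\tau)=\frac1{(2\pi)^d}\int_{\|u\|\le\ell^3}e^{\Lambda_u(\tau)}\int\big[\Pi_{v(\tau)}\hat\chi_0(u,x,\cdot)\big](x)\,\varpi(dx)\,du .$$

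The inner integrand is measurable by (6) and is bounded by $LV(x)$. Hence $F_0$ is analytic and bounded by $L$ within $1/L$ of the segment.

The expectation in (5) equals $\int[P^n_{v(n/T)}\hat\chi_0(u,x,\cdot)](x)\,\varpi(dx)$. So (6) and Cauchy's estimates give (4) with $F=\mathrm{Re}\,F_0$.

**Step 4: extrapolation.** The Lagrange remainder formula gives

$$\Big|F(1)-\sum_{j=1}^k\lambda_jF(n_j/T)\Big|\le\frac{\sup|F^{(k)}|}{k!}\prod_{j=1}^k\frac{j^2h}T\le L\Big(\frac{Lk^2h}T\Big)^k\le L\ell^{-k}.$$

This is negligible because $k\ge\log N$. Since $\sum_j|\lambda_j|\le2k$, the errors in (4) also remain negligible. ∎

The case $m=1$ of (4) gives a further bound that we use below:

$$|E\chi(S(n_1))-E\chi(S(T))|\le L\eta.\tag{7}$$

## C. Proofs of Theorems 2 and 3

### C.1. Proof of Theorem 2

Let $\iota_f(S)\in\mathbb R^{\bar G}$ be the indicator vector of the label $f(S)$. Define

$$w_i(f)=\sum_{j=1}^k\lambda_j\,\iota_f(S_{ij})\otimes e_{ij},\qquad w_i^\circ(f)=\sum_{j=1}^k\lambda_j\,\iota_f(\tilde S_{ij})\otimes\big(e_{ij}-E[e_{ij}\mid\mathcal G_i]\big),$$

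$$u_i(f)=w_i(f)+\iota_f(S_{i0})\otimes x_{i0}-\sum_{j=1}^k\lambda_j\,\iota_f(S_{ij})\otimes x_{ij}.$$

All three are bounded by $L/\sqrt b$. By (2), with overwhelming probability, block $g$ of $\sum_iu_i(\hat f)$ equals $N_g(\check\theta_g-\theta_g)$.

**Step 1: linearization.** For fixed $f$, the mean of $w_i(f)$ is negligible by Lemma A.2. The mean of $u_i(f)-w_i(f)$ is negligible by Theorem 1. The mean of $w_i^\circ(f)$ is zero. Lemma A.3 and the bound on $x_{ij}$ give

$$E\|w_i(f)-w_i^\circ(f)\|^2+E\|u_i(f)-w_i^\circ(f)\|^2\le L\eta/b.\tag{8}$$

Lemma A.4, applied to each coordinate, now yields

$$E\sup_f\Big\|\sum_i\{u_i(f)-w_i^\circ(f)\}\Big\|\le L\sqrt{N/b}\,\big(\sqrt\eta+N^{-1/4}\big)=o\big(\sqrt{N/b}\big).\tag{9}$$

**Step 2: covariance matrices.** Define

$$\Sigma(f)=\sum_{i,j}\lambda_j^2E\big[\iota_f(S_{ij})\iota_f(S_{ij})'\otimes e_{ij}e_{ij}'\big],\qquad\Sigma^\circ(f)=\sum_iE\big[w_i^\circ(f)w_i^\circ(f)'\mid\mathcal G_i\big].$$

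The first matrix is block diagonal. If $j'>j$, then $e_{ij'}$, $S_{ij'}$ and $S_{ij}$ depend only on data up to $n_j$. By Lemma A.2, the cross terms in $\sum_iE[w_i(f)w_i(f)']$ are therefore negligible. Combining this with (8) gives

$$\sup_f\|E\Sigma^\circ(f)-\Sigma(f)\|\le NL\sqrt\eta/b.$$

The summands of $\Sigma^\circ(f)$ are bounded by $L/b$ and depend on $f$ only through the labels of the $\tilde S_{ij}$. Lemma A.4 then gives $\sup_f\|\Sigma^\circ(f)-\Sigma(f)\|=o_p(N/b)$.

From now on, keep only the first $\hat G$ blocks, and let $\hat\Sigma$ have diagonal blocks $N_g^2\hat\Omega_g$. With overwhelming probability, $\Delta_{ij}=e_{ij}-x_{ij}$. Dropping $x_{ij}$ changes $\hat\Sigma$ by at most $NL\eta/b$. Another application of Lemma A.4 gives

$$\|\hat\Sigma-\Sigma(\hat f)\|+\|\Sigma^\circ(\hat f)-\Sigma(\hat f)\|=o_p(N/b).\tag{10}$$

**Step 3: nondegeneracy.** Keep only $j=1$ in $\Sigma(f)$. By (3) and (7), the smallest eigenvalue of block $g$ is at least

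$$\frac1b\Big\{c\sum_i\Pr\big(f(S_{i0})=g\big)-NL\eta\Big\}.$$

By Lemma A.4, the sum of probabilities evaluated at $f=\hat f$ is $N_g+o_p(N)$. On $\mathcal E$, outside an event of vanishing probability, the eigenvalues of $\Sigma^\circ(\hat f)$ are therefore at least $cN/b$.

**Step 4: the conditional limit.** Let $\mathcal G\supset\mathcal D$ be generated by all the $\mathcal G_i$ and the seeds. Given $\mathcal G$, the rule $\hat f$ is fixed and the $w_i^\circ(\hat f)$ are independent with mean zero. Put

$$\bar R=R\big(\mathrm{diag}(N_g^{-1})\otimes I_K\big),\qquad O=\big(\bar R\,\Sigma^\circ(\hat f)\bar R'\big)^{-1/2}\bar R.$$

When the eigenvalue bound of Step 3 holds, $\|O\|\le C\sqrt{b/N}$. The vectors $Ow_i^\circ(\hat f)$ are then bounded by $L/\sqrt N$, and their conditional covariances sum to $I_q$.

For independent centered vectors in fixed dimension whose covariances sum to the identity, the normal approximation error over convex sets is at most a constant times the sum of their third absolute moments (Bentkus, 2005). Here this is at most $L/\sqrt N$. Thus the conditional distribution function of $\|O\sum_iw_i^\circ(\hat f)\|^2$ is uniformly close to $F_q$.

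By (9), replacing $w_i^\circ$ by $u_i$ changes the vector by $o_p(1)$. By (10) and Step 3, $\hat\Sigma$ lies between $(1\pm o_p(1))\Sigma^\circ(\hat f)$ in the semidefinite order. Hence, on $\mathcal E$,

$$\mathcal W(R\theta)=\Big\|O\sum_iw_i^\circ(\hat f)\Big\|^2+o_p(1).$$

An event of vanishing probability has conditional probability $o_p(1)$, and $F_q$ is uniformly continuous. This proves (a) with $\mathcal G$ in place of $\mathcal D$. The error is bounded, so it also vanishes in $L^1$. Taking conditional expectations given $\mathcal D$ proves (a).

For (b), we have $\mathbf 1_{\mathcal E}\|\hat\Omega\|\le L/(Nb)$ with overwhelming probability. This is $o(\ell^{2A}/(NT))$ for the stated $b$. Part (a) with $R=I$ gives the bound on $\check\theta-\theta$. ∎

### C.2. Proof of Theorem 3

With overwhelming probability, all least squares estimates from $b$ or $T$ periods are within $L/\sqrt b=o(\delta)$ of their $B_i$. If $\mathcal C$ also occurs, the $B_i$ form $G$ sets of at least $c_0N$ units, with distances at most $2\delta$ within sets and at least $\ell\delta/2$ between sets.

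There is at most one such partition $\gamma^*$, and it is nonrandom. Along subsequences where it does not exist, $\Pr(\mathcal C)\to0$ and (a) follows from Theorem 2. Suppose that it exists.

With overwhelming probability, the KMeans criterion at $\gamma^*$ is at most $9N\delta^2$. Each set of $\gamma^*$ must then have an optimal center within $C\delta$ of all its estimates, since otherwise that set alone would cost more. These centers are distinct because $\ell\to\infty$, so they exhaust the $G$ centers. Hence $\hat\gamma=\gamma^*$ and $\mathcal E$ occurs.

The proof of Lemma A.2 uses only starting values accurate to $L/\sqrt b$ and separated blocks of length at least $b$. It therefore applies to $\tilde B_i$. Let $\bar M_i$ be the mean of $X_{it}\varepsilon_{it}$ over the long block. After truncation, the terms $\tilde B_i-B_i-Q_i^{-1}\bar M_i$ are independent, bounded by $L/b$, and have negligible means. Since $T\ge\ell^{4A}$, we have $L/b=o(T^{-1/2})$. On $\mathcal C$,

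$$\theta_g^*-\theta_g=\frac1{N_g}\sum_{i:g_i^*=g}Q_i^{-1}\bar M_i+o_p\big((NT)^{-1/2}\big).\tag{11}$$

The leading terms are independent across groups. By Lyapunov's theorem, they are asymptotically normal with covariances

$$\frac1{TN_g^2}\sum_{i:g_i^*=g}Q_i^{-1}\Gamma_iQ_i^{-1}.$$

By (3) and Chebyshev's inequality, $\Omega_g^*$ equals this matrix up to $o_p(1/(NT))$ on $\mathcal C$. By (M), the leading terms are independent of $\mathcal C$ up to a negligible error. The probability that $\mathcal C$ occurs and the test rejects is thus $\alpha\Pr(\mathcal C)+o(1)$.

Since $\mathcal C\in\mathcal D$, Theorem 2 gives rejection probability $\alpha\Pr(\mathcal E\setminus\mathcal C)+o(1)$ on $\mathcal E\setminus\mathcal C$. This proves (a).

Under the conditions of (b), $\mathcal C$ is overwhelming and $\gamma^*$ is the true partition. The long block omits a fraction $2kb/T=o(1)$ of the periods. Replacing $\bar M_i$ by the full-sample mean changes (11) by $o_p((NT)^{-1/2})$, which proves (b). ∎
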